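# Weak convergence for a class of split variational inequality problems with vanishing step sizes: the exact range of decay rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Jiang combined the CQ algorithm (step $\gamma_n$) with the extragradient method (step $\lambda_n$) to find a solution of a monotone Lipschitz variational inequality whose image under a bounded linear operator is a fixed point of a nonexpansive mapping. Their weak convergence theorem keeps both steps away from zero. We ask how fast the steps may vanish when a solution exists and their upper bounds are retained. For $\gamma_n=\gamma n^{-p}$ and $\lambda_n=\lambda n^{-q}$ with $p,q\ge0$, the iterates converge weakly to a solution for all such problems in all real Hilbert spaces if and only if $p\le1$, $q\le\frac12$ and $4q\le1+2p$. The third inequality is not needed in finite dimensions. We obtain an exact criterion for all steps whose ratio satisfies a regularity condition. Our convergence theorem also covers non-Lipschitz mappings. For example, $\gamma_n=\lambda_n=n^{-1/2}$ works for every Hölder continuous monotone mapping, with no line search and no knowledge of any constant.

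**MSC:** 47H05; 47H09; 47J25; 65J15

**Keywords:** split variational inequality; extragradient method; CQ algorithm; vanishing step sizes; weak convergence; monotone mapping

## 1 Introduction

Variational inequalities give a common language for equilibrium, complementarity and constrained optimization problems. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$, and let $f:C\to H_1$. The variational inequality problem asks for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

We write $\operatorname{VI}(C,f)$ for its solution set. For monotone Lipschitz $f$, the classical solver is the extragradient method of Korpelevich [1],

$$t_n=P_C(x_n-\lambda f(x_n)),\qquad x_{n+1}=P_C(x_n-\lambda f(t_n)).\tag{1.2}$$

Let $A$ be a bounded linear operator from $H_1$ to a second Hilbert space $H_2$, and let $Q\subset H_2$ be nonempty, closed and convex. The split feasibility problem of Censor and Elfving [2] asks for $x^*\in C$ with $Ax^*\in Q$. Byrne's CQ algorithm [3] for it is

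$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big).\tag{1.3}$$

Censor, Gibali and Reich [4] joined the two problems in the split variational inequality problem (SVIP),

$$x^*\in\operatorname{VI}(C,f)\quad\text{and}\quad Ax^*\in\operatorname{VI}(Q,g).\tag{1.4}$$

Tian and Jiang [5] considered, for a mapping $T:H_2\to H_2$, the problem of finding a point of

$$\Gamma=\{z\in\operatorname{VI}(C,f):Az\in\operatorname{Fix}(T)\}.\tag{1.5}$$

In the spirit of Nadezhkina and Takahashi [6], they alternated the two methods above. Starting from $x_1\in C$, they set

$$\begin{cases}y_n=P_C\big(x_n-\gamma_nA^*(I-T)Ax_n\big),\\ t_n=P_C(y_n-\lambda_nf(y_n)),\\ x_{n+1}=P_C(y_n-\lambda_nf(t_n)).\end{cases}\tag{1.6}$$

**Theorem 1.1** ([5, Theorem 3.1]) *Suppose that $A\ne0$, $f$ is monotone and $k$-Lipschitz, $T$ is nonexpansive and $\Gamma\neq\emptyset$. If $\{\gamma_n\}$ stays in a compact subinterval of $(0,1/\|A\|^2)$ and $\{\lambda_n\}$ in a compact subinterval of $(0,1/k)$, then $\{x_n\}$ converges weakly to $z=\lim_nP_\Gamma x_n\in\Gamma$.*

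Later work changed the algorithm. Viscosity terms, inertia and step sizes computed from the iterates led to strong convergence, to (1.4) without cocoercivity, and to pseudomonotone, quasimonotone or non-Lipschitz mappings under additional continuity assumptions; see [7–10]. We keep (1.6) unchanged and ask which predetermined steps make it converge.

For a single operator, the model result is due to Brézis and Lions [11]: the proximal point method converges weakly when a zero exists and $\sum\lambda_n^2=\infty$. Its proof rests on the fact that a residual decreases along the iteration. The corresponding property of the extragradient method is the basis of the last-iterate results in [12–14]. This argument does not carry over to (1.6), since the first step can increase the residual of the variational inequality.

Two other lines of work allow vanishing parameters. Thresholds for vanishing resolvent parameters in viscosity iterations are studied in [15]. Penalty schemes with two time scales [16, 17] give, for general monotone operators, weak convergence of averages under a summability condition involving the data. We know of no earlier exact condition for the two steps of (1.6).

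Throughout the paper we put

$$\beta_n=\frac{\gamma_n}{\lambda_n},\qquad\tau_n=\sum_{i=1}^n\lambda_i^2.$$

Under the assumptions of Theorem 1.1 on the data, and with its upper bounds on the steps, we show that convergence for all problems in finite dimensions is equivalent to $\sum\gamma_n=\sum\lambda_n^2=\infty$. In infinite dimensions a third condition appears. When $\beta_n$ is regular in the sense of Theorem 3.5(ii), the exact additional requirement is $\beta_n^2=O(\tau_n)$. For $\gamma_n=\gamma n^{-p}$ and $\lambda_n=\lambda n^{-q}$ with $p,q\ge0$, the three conditions become

$$p\le1,\qquad q\le\tfrac12,\qquad4q\le1+2p.\tag{1.7}$$

Thus, with a constant CQ step, the critical decay of $\lambda_n$ is $n^{-1/2}$ in $\mathbb R^d$ and $n^{-1/4}$ in $\ell_2$.

For sufficiency we replace the residual by a distance from $(x_n,0)$ to the graph of a weighted sum of the two operators, and we show that this distance is almost decreasing. The comparison with an implicit step is in the tradition of Kobayashi [18]; see also [19]. For necessity we make the iterates follow a curve on the unit sphere inside a cone. Hundal [20] used that idea to defeat norm convergence of alternating projections. Our curve, which is driven by a skew operator, defeats weak convergence.

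## 2 Preliminaries

We denote weak and strong convergence by $\rightharpoonup$ and $\to$. We write $N_C$ for the normal cone mapping of $C$ and $\operatorname{gra}B$ for the graph of a set-valued mapping $B$. A mapping $G$ is $\kappa$-inverse strongly monotone ($\kappa$-ism) if

$$\langle Gx-Gy,x-y\rangle\ge\kappa\|Gx-Gy\|^2\quad\text{for all }x,y.$$

Such a mapping is $1/\kappa$-Lipschitz. For all $x\in H_1$ and $v\in C$, the metric projection satisfies

$$x-P_Cx\in N_C(P_Cx),\qquad\|P_Cx-v\|^2\le\|x-v\|^2-\|x-P_Cx\|^2.\tag{2.1}$$

**Lemma 2.1** (cf. [21]) *Let $A\neq0$, let $T$ be nonexpansive, and suppose that $A^{-1}\operatorname{Fix}(T)\ne\emptyset$. Then $G=A^*(I-T)A$ is $\kappa$-ism with $\kappa=1/(2\|A\|^2)$, and $G^{-1}0=A^{-1}\operatorname{Fix}(T)$.*

*Proof* Since $I-T$ is $\frac12$-ism,

$$\langle Gx-Gy,x-y\rangle\ge\tfrac12\|(I-T)Ax-(I-T)Ay\|^2.$$

This gives the first assertion. Taking $y\in A^{-1}\operatorname{Fix}(T)$ gives the second. □

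**Lemma 2.2** ([22, 23])

(i) *If $f:C\to H_1$ is monotone and continuous, then $f+N_C$ is maximal monotone and its zero set is $\operatorname{VI}(C,f)$.*

(ii) *If $B$ is maximal monotone, then $B^{-1}0$ is closed and convex. If $(v_n,w_n)\in\operatorname{gra}B$, $v_n\rightharpoonup v$ and $w_n\to0$, then $0\in Bv$.*

(iii) *An ism mapping $G:H_1\to H_1$ is maximal monotone. If $B$ is maximal monotone, $\beta\ge0$ and $\lambda>0$, then $I+\lambda(B+\beta G)$ is surjective.*

**Lemma 2.3** *Let $M\ge0$, and let nonnegative sequences satisfy*

$$\rho_{n+1}\le(1+M\alpha_n+\sigma_n)\rho_n+\delta_n.$$

*If $\sum\sigma_n$, $\sum\delta_n$ and $\sum\alpha_n\rho_n$ converge and $\sum\alpha_n=\infty$, then $\rho_n\to0$.*

*Proof* The sequence $\rho_n/\prod_{i<n}(1+\sigma_i)$ is nonincreasing up to summable errors, so $\rho_n$ converges. A positive limit would give $\sum\alpha_n\rho_n=\infty$. □

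**Lemma 2.4** (cf. [24]) *Let $\Gamma$ be nonempty, closed and convex. Suppose that $\|x_{n+1}-u\|^2\le\|x_n-u\|^2+\varepsilon_n$ for all $u\in\Gamma$, where $\varepsilon_n\ge0$ is summable. Then $\|x_n-u\|$ converges for each $u\in\Gamma$. If all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $x_n\rightharpoonup z\in\Gamma$ and $P_\Gamma x_n\to z$.*

*Proof* The first assertion is immediate, and weak convergence follows from Opial's lemma. Put $u_n=P_\Gamma x_n$. For $m>n$, (2.1) gives

$$\|u_m-u_n\|^2\le\|x_n-u_n\|^2-\|x_m-u_m\|^2+\sum_{i\ge n}\varepsilon_i.$$

Hence $\|x_n-u_n\|$ converges and $\{u_n\}$ is Cauchy. Passing to the limit in $\langle x_n-u_n,z-u_n\rangle\le0$ shows that its limit is $z$. □

The last lemma supplies the curve for the counterexample.

**Lemma 2.5** *There exist a separable infinite-dimensional real Hilbert space $E$, a linear operator $S$ on $E$ with $S^*=-S$ and $\|S\|\le1$, a unit vector $e\in E$, and a smooth curve $\xi:\mathbb R\to E$ of unit vectors with $\xi'=S\xi$, having the following properties.*

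(i) *$\langle\xi(\sigma),\xi(\sigma')\rangle=\chi(\sigma-\sigma')$, where $\chi>0$ on $\mathbb R$ and $\chi'\le0$ on $[0,\infty)$.*

(ii) *The function $\eta(\sigma)=\langle\xi(\sigma),e\rangle$ satisfies $\eta(0)=\sqrt3/2$ and $0\le\eta(\sigma)\le9(1+|\sigma|)^{-2}$.*

(iii) *If $\sigma\in2\pi\mathbb Z\setminus\{0\}$, then $\xi(\sigma)$ is orthogonal to $e$ and to $Se$.*

*Proof* Let $E=L^2([-1,1];\mathbb C)$ with inner product $\operatorname{Re}\int\phi\bar\psi$, and set

$$(S\phi)(\vartheta)=i\vartheta\phi(\vartheta),\qquad e=\frac1{\sqrt2},\qquad\xi(\sigma)(\vartheta)=\sqrt{\tfrac32}\,(1-|\vartheta|)\exp(i\sigma\vartheta).$$

Integration gives, with the values at $0$ defined by continuity,

$$\chi(\sigma)=\frac{6(\sigma-\sin\sigma)}{\sigma^3},\qquad\eta(\sigma)=\frac{\sqrt3\,(1-\cos\sigma)}{\sigma^2}.$$

We have

$$\chi'(\sigma)=-\frac{6(2+\cos\sigma)}{\sigma^4}\Big(\sigma-\frac{3\sin\sigma}{2+\cos\sigma}\Big).$$

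The last factor vanishes at $0$ and has derivative $(1-\cos\sigma)^2/(2+\cos\sigma)^2\ge0$. This proves (i). Part (ii) follows from $\eta(\sigma)\le\min\{1,4/\sigma^2\}$. At the points in (iii), both $\eta$ and $\eta'=-\langle\xi,Se\rangle$ vanish. □

## 3 Main results

We begin with sufficient conditions.

**Theorem 3.1** *Let $H_1,H_2$ be real Hilbert spaces and $C\subset H_1$ a nonempty closed convex set. Let $A:H_1\to H_2$ be a nonzero bounded linear operator, $T:H_2\to H_2$ nonexpansive, and $f:C\to H_1$ monotone and continuous. Assume that the set $\Gamma$ in (1.5) is nonempty.*

*Let $\{\gamma_n\}$ and $\{\lambda_n\}$ be bounded positive sequences with $\limsup\gamma_n<1/\|A\|^2$. Suppose that there are $\theta\in[0,1)$ and a summable sequence $\varepsilon_n\ge0$ such that, for all large $n$,*

$$\lambda_n^2\|f(x)-f(y)\|^2\le\theta\|x-y\|^2+\varepsilon_n,\quad\forall x,y\in C.\tag{3.1}$$

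*Suppose also that*

$$\sum_n\gamma_n=\infty,\qquad\sum_n\lambda_n^2=\infty.\tag{3.2}$$

*Then the sequence $\{x_n\}$ generated by (1.6) has a weak cluster point in $\Gamma$. The whole sequence converges weakly to $z=\lim_nP_\Gamma x_n\in\Gamma$ if any one of the following holds:*

(a) $\dim H_1<\infty$;

(b) $\gamma_n=O(\lambda_n^2)$;

(c) $\sum_n|\beta_{n+1}-\beta_n|<\infty$;

(d) $\inf_n\beta_n>0$ *and* $|\beta_{n+1}^2-\beta_n^2|=O(\lambda_n^2)$.

*Proof* Put $G=A^*(I-T)A$, $B=f+N_C$ and $s_n=x_n-\gamma_nGx_n$. By Lemmas 2.1 and 2.2, $\Gamma=B^{-1}0\cap G^{-1}0$ is closed and convex. After discarding finitely many terms, we may assume that (3.1) and $\gamma_n\le\bar\gamma<2\kappa$ hold for all $n$. The letter $M$ denotes positive constants that may change from line to line. They depend neither on $n$ nor on the points of $\operatorname{gra}B$ under consideration.

*Step 1: one iteration.* Let $(v,w)\in\operatorname{gra}B$. By (2.1),

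$$\begin{aligned}\|x_{n+1}-v\|^2\le{}&\|y_n-v\|^2-2\lambda_n\langle f(t_n),t_n-v\rangle-\|y_n-t_n\|^2-\|t_n-x_{n+1}\|^2\\&+2\langle y_n-\lambda_nf(t_n)-t_n,x_{n+1}-t_n\rangle.\end{aligned}$$

Since $y_n-\lambda_nf(y_n)-t_n\in N_C(t_n)$, the last term is at most

$$\lambda_n^2\|f(y_n)-f(t_n)\|^2+\|x_{n+1}-t_n\|^2.$$

Monotonicity of $f$ and $w-f(v)\in N_C(v)$ give $\langle f(t_n),t_n-v\rangle\ge\langle w,t_n-v\rangle$. We also have $\|y_n-v\|^2\le\|s_n-v\|^2-\|s_n-y_n\|^2$. Using (3.1) and putting $c_0=(1-\theta)/2$, we obtain

$$\|x_{n+1}-v\|^2\le\|s_n-v\|^2-2\lambda_n\langle w,t_n-v\rangle-c_0\|s_n-t_n\|^2+\varepsilon_n.\tag{3.3}$$

Let $w_n=(y_n-t_n)/\lambda_n+f(t_n)-f(y_n)$. Since $\|y_n-t_n\|\le\|s_n-t_n\|$,

$$w_n\in Bt_n,\qquad\lambda_n^2\|w_n\|^2\le4\|s_n-t_n\|^2+2\varepsilon_n.\tag{3.4}$$

Estimates of this kind are familiar from the hybrid proximal extragradient method [25]. From now on we use no property of the iteration other than (3.3) and (3.4).

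*Step 2: summability.* For $u\in\Gamma$, take $(v,w)=(u,0)$ in (3.3). Since $G$ is $\kappa$-ism and $Gu=0$,

$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-(2\kappa-\bar\gamma)\gamma_n\|Gx_n\|^2-c_0\|s_n-t_n\|^2+\varepsilon_n.$$

Thus Lemma 2.4 applies, $\{x_n\}$ is bounded, and

$$d_n:=\gamma_n\|Gx_n\|^2+\|s_n-t_n\|^2+\varepsilon_n$$

is summable. From (3.4) and the Lipschitz continuity of $G$,

$$\|x_n-t_n\|^2+\lambda_n^2\|w_n\|^2+\gamma_n^2\|Gt_n\|^2\le Md_n.\tag{3.5}$$

*Step 3: moving a point of the graph.* Fix $n$, a number $\beta\in[0,\beta_n]$ and $(v,w)\in\operatorname{gra}B$. By Lemma 2.2(iii), there is $(v',w')\in\operatorname{gra}B$ such that

$$v=v'+\lambda_n\zeta',\qquad\zeta'=w'+\beta Gv'.$$

Put $\zeta=w+\beta Gv$ and $\gamma'=\lambda_n\beta\le\gamma_n$. We claim that

$$\|\zeta'\|\le\|\zeta\|\tag{3.6}$$

and

$$\|x_{n+1}-v'\|^2+\tfrac\kappa2\gamma'\|Gv'\|^2\le\|x_n-v\|^2-2(\gamma_n-\gamma')\langle Gx_n,x_n-v'\rangle+Md_n.\tag{3.7}$$

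Monotonicity of $B+\beta G$ gives $\langle\zeta-\zeta',\zeta'\rangle\ge0$, which implies (3.6). For (3.7), apply (3.3) at $(v',w')$, expand $\|s_n-v'\|^2$, and use

$$\|x_n-v'\|^2=\|x_n-v\|^2+2\lambda_n\langle\zeta',x_n-v'\rangle-\lambda_n^2\|\zeta'\|^2.$$

The result is

$$\begin{aligned}\|x_{n+1}-v'\|^2\le{}&\|x_n-v\|^2-2(\gamma_n-\gamma')\langle Gx_n,x_n-v'\rangle-2\gamma'\langle Gx_n-Gv',x_n-v'\rangle\\&-\lambda_n^2\|\zeta'\|^2+2\langle\lambda_n\zeta'-\gamma'Gv',x_n-t_n\rangle+Md_n.\end{aligned}$$

The third term on the right is at most

$$-2\kappa\gamma'\|Gx_n-Gv'\|^2\le-\kappa\gamma'\|Gv'\|^2+2\kappa d_n.$$

Since $\gamma'\le2\kappa$, the fifth term is at most

$$\lambda_n^2\|\zeta'\|^2+\tfrac\kappa2\gamma'\|Gv'\|^2+5\|x_n-t_n\|^2.$$

Together with (3.5), these bounds prove (3.7).

*Step 4: a cluster point in $\Gamma$.* Define

$$r_n=\inf_{(v,w)\in\operatorname{gra}B}\big(\|x_n-v\|^2+\|w\|^2\big).$$

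Use Step 3 with $\beta=0$, and write $\Phi=\|x_n-v\|^2+\|w\|^2$. Then $\|w'\|\le\|w\|$ and $\|x_n-v'\|^2\le M\Phi$. Hence

$$2\gamma_n\|Gx_n\|\|x_n-v'\|\le\gamma_n\Phi+Md_n.$$

Taking the infimum in (3.7) gives the first inequality below. Testing $r_n$ with $(t_n,w_n)$ gives the second:

$$r_{n+1}\le(1+\gamma_n)r_n+Md_n,\qquad\lambda_n^2r_n\le Md_n.\tag{3.8}$$

In particular, $\liminf r_n=0$ by (3.2).

Let $m_j\to\infty$ be any indices with $r_{m_j}\to0$. Let $l_j\ge m_j$ be the first index with $\sum_{i=m_j}^{l_j}\gamma_i\ge1$. Choose $n_j\in[m_j,l_j]$ to minimize $\|Gx_{n_j}\|$. Then $\|Gx_{n_j}\|^2\le\sum_{i\ge m_j}d_i$, and by (3.8),

$$\sum_{m_j\le i<n_j}\gamma_i\le1,\qquad Gx_{n_j}\to0,\qquad r_{n_j}\le\exp(1)\Big(r_{m_j}+M\sum_{i\ge m_j}d_i\Big)\to0.\tag{3.9}$$

By Lemma 2.2, every weak cluster point of $\{x_{n_j}\}$ belongs to $\Gamma$. This proves the first assertion.

In case (a), such a cluster point $u$ is a strong one. Since $\|x_n-u\|$ converges, $x_n\to u$, and hence $P_\Gamma x_n\to u$.

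*Step 5: if $r_n\to0$, then the conclusion holds.* Let $x_{m_j}\rightharpoonup z$. Then $0\in Bz$. Choose $n_j$ as in (3.9) and pass to a subsequence such that $x_{n_j}\rightharpoonup u\in\Gamma$. By (3.3) at $(z,0)$,

$$\|x_{i+1}-z\|^2\le\|x_i-z\|^2+M\gamma_i\|Gx_i\|+Md_i.$$

The Cauchy–Schwarz inequality and (3.9) give

$$\sum_{m_j\le i<n_j}\gamma_i\|Gx_i\|\le\Big(\sum_{i\ge m_j}d_i\Big)^{1/2}\to0.$$

Therefore $\limsup_j(\|x_{n_j}-z\|^2-\|x_{m_j}-z\|^2)\le0$. On the other hand, this difference equals

$$\|x_{n_j}-u\|^2-\|x_{m_j}-u\|^2+2\langle x_{n_j}-x_{m_j},u-z\rangle,$$

which tends to $2\|u-z\|^2$. Thus $z=u\in\Gamma$, and Lemma 2.4 gives the conclusion.

*Step 6: $r_n\to0$ in cases (b)–(d).* In case (b), this follows from (3.8) and Lemma 2.3 with $\alpha_n=\lambda_n^2$.

Put $h_n=1$ in case (c) and $h_n=\beta_n$ in case (d). Define

$$\rho_n=\inf_{(v,w)\in\operatorname{gra}B}\big(\|x_n-v\|^2+h_n^2\|w+\beta_nGv\|^2\big),\qquad\alpha_n=\frac{\lambda_n^2}{h_n^2}.$$

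The sequence $\{\alpha_n\}$ is bounded, and $\sum\alpha_n=\infty$. In case (d), the latter follows from $\beta_n^2\le M\tau_n$ and the Abel–Dini theorem, which gives $\sum\lambda_n^2/\tau_n=\infty$. Testing with $(t_n,w_n)$ and using (3.5), we get

$$\alpha_n\rho_n\le\alpha_n\|x_n-t_n\|^2+\|\lambda_nw_n+\gamma_nGt_n\|^2\le Md_n.\tag{3.10}$$

Now use Step 3 with $\beta=\beta_n$, and abbreviate

$$X=\|x_n-v\|,\qquad V=h_n\|w+\beta_nGv\|,$$

$$Y=\sqrt{\gamma_n}\,\|Gv'\|,\qquad V'=h_{n+1}\|w'+\beta_{n+1}Gv'\|.$$

By (3.6) and (3.7),

$$\|x_{n+1}-v'\|^2+\tfrac\kappa2Y^2\le X^2+Md_n,\qquad V'\le\frac{h_{n+1}}{h_n}V+h_{n+1}|\beta_{n+1}-\beta_n|\,\|Gv'\|.\tag{3.11}$$

In case (c), let $\sigma_n=|\beta_{n+1}-\beta_n|$. We have

$$\|Gv'\|\le\|Gx_{n+1}\|+\kappa^{-1}\|x_{n+1}-v'\|\le M(1+X).$$

Hence $V'^2\le V^2+M\sigma_n(1+X^2+V^2)$. Adding the first inequality of (3.11) and taking the infimum gives

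$$\rho_{n+1}\le(1+M\sigma_n)\rho_n+M(\sigma_n+d_n).$$

In case (d), we have $h_{n+1}^2/h_n^2\le1+M\alpha_n$ and

$$\beta_{n+1}|\beta_{n+1}-\beta_n|\le|\beta_{n+1}^2-\beta_n^2|\le M\lambda_n^2=M\gamma_n\sqrt{\alpha_n}.$$

Thus $V'\le(1+M\alpha_n)^{1/2}V+M\sqrt{\alpha_n}\,Y$. Young's inequality and the boundedness of $\alpha_n$ yield

$$V'^2\le(1+M\alpha_n)V^2+\tfrac\kappa2Y^2+M\alpha_nY^2.$$

The first inequality of (3.11) absorbs $\frac\kappa2Y^2$. It also gives $Y^2\le M(X^2+d_n)$. Consequently,

$$\rho_{n+1}\le(1+M\alpha_n)\rho_n+Md_n.$$

In both cases, (3.10) and Lemma 2.3 show that $\rho_n\to0$. So there are $(v_n,\tilde w_n)\in\operatorname{gra}B$ such that $x_n-v_n\to0$ and $h_n\zeta_n\to0$, where $\zeta_n=\tilde w_n+\beta_nGv_n$. For $u\in\Gamma$, monotonicity of $B$ gives $\kappa\beta_n\|Gv_n\|^2\le\langle\zeta_n,v_n-u\rangle$. Since $\beta_n\le Mh_n$,

$$\kappa\|\beta_nGv_n\|^2\le\beta_n\|\zeta_n\|\|v_n-u\|\to0.$$

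Also $\zeta_n\to0$, because $\inf h_n>0$. Hence $\tilde w_n\to0$ and $r_n\to0$. Step 5 completes the proof. □

**Remark 3.2**

(i) If $f$ is $k$-Lipschitz and $k\limsup\lambda_n<1$, then (3.1) holds with $\varepsilon_n=0$. Theorem 1.1 is therefore contained in case (b).

(ii) Suppose that $\|f(x)-f(y)\|\le k\|x-y\|^\nu$ with $0<\nu<1$. Young's inequality gives (3.1) with $\theta=\frac12$ and $\varepsilon_n=O(\lambda_n^{2/(1-\nu)})$. For $\lambda_n=\lambda n^{-q}$, these errors are summable when $q>(1-\nu)/2$.

(iii) Cases (c) and (d) use the inverse strong monotonicity of $G$ between pairs of points neither of which need be a solution. This is what allows $\gamma_n/\lambda_n^2\to\infty$ in infinite dimensions.

We turn to necessary conditions.

**Definition 3.3** A pair of bounded positive sequences $\{\gamma_n\},\{\lambda_n\}$ is *admissible* if (1.6) converges weakly to a point of $\Gamma$ for every $x_1\in C$ and all data such that

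- $f$ is monotone and $k$-Lipschitz, with $k\sup\lambda_n<1$;
- $A\ne0$ and $\|A\|^2\sup\gamma_n<1$;
- $T$ is nonexpansive and $\Gamma\ne\emptyset$.

The pair is *admissible in finite dimensions* if this is true for all such data with $\dim H_1<\infty$.

**Theorem 3.4** *A pair that is admissible in finite dimensions satisfies (3.2). An admissible pair also satisfies*

$$\inf_{i\ge n}\beta_i=O\big(\sqrt{\tau_n}\big).\tag{3.12}$$

*More precisely, suppose that (3.2) holds and (3.12) fails. Then there are data as in Definition 3.3, with $H_1$ separable, $C$ a closed convex cone, $f$ linear and skew, and $T=0$, for which $\{x_n\}$ does not converge weakly.*

*Proof* Take $C=H_1=H_2=\mathbb R$, $f=0$, $T=0$, and $A\ne0$ small. Then $\Gamma=\{0\}$ and $x_{n+1}=(1-\gamma_n\|A\|^2)x_n$. This forces $\sum\gamma_n=\infty$.

Next take $C=H_1=H_2=\mathbb R^2$, $T=I$, $A\neq0$ small, and $f$ equal to a small multiple $k$ of the rotation through $\pi/2$. Then $\Gamma=\{0\}$ and

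$$\|x_{n+1}\|^2=(1-k^2\lambda_n^2+k^4\lambda_n^4)\|x_n\|^2.$$

This forces $\sum\lambda_n^2=\infty$.

Assume now that (3.2) holds and (3.12) fails. Constant factors in the steps can be absorbed in $f$ and, since $T=0$, in $A$. So we may suppose that $\gamma_n,\lambda_n\le1$. Put $\underline\beta_n=\inf_{i\ge n}\beta_i$. There is an infinite set $\mathcal N\subset\mathbb N$ along which $\underline\beta_N/\sqrt{\tau_N}\to\infty$. In particular, $\beta_n\to\infty$ and $\underline\beta_1>0$. We use the notation of Lemma 2.5.

*Step 1: choice of parameters.* Let $\delta_j=2^{-j}/560$ and $n_0=1$. For $j\ge1$ we choose, inductively, numbers $\omega_j,\mu_j\in(0,\delta_j]$, $L_j\in2\pi\mathbb N$ and an integer $n_j>n_{j-1}$. Write

$$D_j=\sum_{i<j}\frac{\omega_i^2}{\mu_i},\qquad\sigma_n^j=-L_j+\omega_j\sum_{i=n_{j-1}}^{n-1}\lambda_i\quad(n\ge n_{j-1}).$$

The index $n_j$ will be the last one with $\sigma^j_{n_j}\le2\pi$. It is finite because $\sum\lambda_n=\infty$. We require

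$$\omega_j^2\sum_{n<n_j}\lambda_n^2\le\delta_j,\qquad D_j\sum_{n=n_{j-1}}^{n_j-1}\frac{\lambda_n\eta(\sigma^j_{n+1})^2}{\beta_n}\le\delta_j,\tag{3.13}$$

$$\omega_j\sum_{n<n_{j-1}}\lambda_n\le\delta_j,\qquad\mu_j\sum_{n<n_j}\gamma_n\le\delta_j.\tag{3.14}$$

Suppose that the earlier parameters are fixed. For large $N\in\mathcal N$ with $N>n_{j-1}$, put $\omega_j=\delta_j/\sqrt{\tau_N}$ and $\ell=\omega_j^{-1/2}$. Choose $L_j\in2\pi\mathbb N$ so that $\sigma^j_N\in(-\ell-2\pi,-\ell]$. Then $n_j\ge N$ and

$$\omega_j^2\sum_{n<n_j}\lambda_n^2\le\omega_j^2\tau_N+\omega_j^2\sum_{N\le n<n_j}\lambda_n\le\delta_j^2+\omega_j(\ell+4\pi).$$

The increments of $\sigma_n^j$ are at most $1$. Hence Lemma 2.5(ii) gives an absolute constant $M_0$ with

$$\omega_j\lambda_n\eta(\sigma^j_{n+1})^2\le M_0\int_{\sigma^j_n}^{\sigma^j_{n+1}}(1+|\sigma|)^{-4}\,d\sigma.$$

Splitting the sum at $N$, we get

$$\sum_{n=n_{j-1}}^{n_j-1}\frac{\lambda_n\eta(\sigma^j_{n+1})^2}{\beta_n}\le\frac{M_0\ell^{-3}}{\omega_j\underline\beta_1}+\frac{M_0}{\omega_j\underline\beta_N}=\frac{M_0\,\omega_j^{1/2}}{\underline\beta_1}+\frac{M_0\sqrt{\tau_N}}{\delta_j\underline\beta_N}.$$

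As $N\to\infty$ in $\mathcal N$, both $\omega_j$ and the last expression tend to zero. So $\omega_j\le\delta_j$, (3.13) and the first part of (3.14) hold for large $N$. We fix such an $N$ and then take $\mu_j$ small enough.

*Step 2: the data.* Let $H_1=\mathbb R^2\oplus K_1\oplus K_2\oplus\cdots$, where each $K_j$ is a copy of $\ell_2$. Put $W_j=\mathbb R^2\oplus K_1\oplus\cdots\oplus K_j$. Let $a_0,e$ be an orthonormal basis of $W_0=\mathbb R^2$.

Given a unit vector $a_{j-1}\in W_{j-1}$ orthogonal to $e$, identify $E$ isometrically with

$$E_j=\operatorname{span}\{a_{j-1},e\}\oplus K_j$$

so that $\xi(-L_j)$ becomes $a_{j-1}$ and the vector $e$ of Lemma 2.5 becomes $e$. This is possible by Lemma 2.5(iii). Denote the transported curve and operator by $\xi_j$ and $S_j$, and extend $S_j$ by zero on $E_j^\perp$. Set

$$a_j=\xi_j(2\pi),\qquad\nu_j=S_ja_j,\qquad b_j=S_je.$$

By Lemma 2.5(iii) and skewness, $a_j\perp e$, both $\nu_j$ and $b_j$ are orthogonal to $a_j$ and $e$, and $b_j\in K_j$.

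Take $H_2=\ell_2$, $T=0$, $x_1=a_0$, and

$$C=\{x:\langle x,\nu_i\rangle\le0\text{ for all }i\},\qquad f=-\sum_i\omega_iS_i,\qquad Ax=\big(\sqrt{\mu_i}\,\langle x,b_i\rangle\big)_{i\ge1}.$$

Then $f$ is skew, $\|f\|\le\frac12$, $0<\|A\|^2\le\frac12$ and $0\in\Gamma$. As before, write $B=f+N_C$.

The projection of $\xi_j(\sigma)$ onto $W_{j-1}$ is $\chi(\sigma+L_j)a_{j-1}+\eta(\sigma)e$. In particular, the projection of $a_j$ is a positive multiple of $a_{j-1}$. By induction,

$$P_{W_i}\xi_j(\sigma)=c_{ij}(\sigma)a_i+\eta(\sigma)e\quad\text{with }c_{ij}(\sigma)>0,\qquad i<j.\tag{3.15}$$

Similarly, $P_{W_{i-1}}\nu_i=\chi'(2\pi+L_i)a_{i-1}$. So for $i>j$, the vector $P_{W_j}\nu_i$ is a nonpositive multiple of $a_j$.

Let $\sigma\le2\pi$. We check the constraints at $\xi_j(\sigma)$.

- If $i<j$, then $\langle\xi_j(\sigma),\nu_i\rangle=0$ by (3.15).
- If $i=j$, this inner product is $\chi'(2\pi-\sigma)\le0$.
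- If $i>j$, it is a nonpositive multiple of $\langle\xi_j(\sigma),a_j\rangle=\chi(2\pi-\sigma)>0$.

Thus $\xi_j(\sigma)\in C$, and $\nu_i\in N_C(\xi_j(\sigma))$ for $i<j$. In particular, $x_1=\xi_1(-L_1)\in C$.

For $i<j$, (3.15) gives $S_i\xi_j(\sigma)=c_{ij}(\sigma)\nu_i+\eta(\sigma)b_i$. Put

$$\bar b_j=\sum_{i<j}\omega_ib_i,\qquad R_j=\sum_{i>j}\omega_iS_i.$$

Adding the normal vector $\sum_{i<j}\omega_ic_{ij}(\sigma)\nu_i$ to $f(\xi_j(\sigma))$, we obtain

$$-\omega_j\xi_j'(\sigma)-\eta(\sigma)\bar b_j-R_j\xi_j(\sigma)\in B\xi_j(\sigma).\tag{3.16}$$

Finally, $\xi_j(\sigma)\perp b_i$ for all $i\ne j$. Also, $\bar b_j$ is the image under $A^*$ of a vector of squared norm $D_j$. Hence

$$\langle\bar b_j,\xi_j(\sigma)\rangle=0,\qquad\|A\xi_j(\sigma)\|^2\le\mu_j,\qquad|\langle\bar b_j,x\rangle|\le\sqrt{D_j}\,\|Ax\|,\qquad\|\bar b_j\|^2\le\tfrac12D_j.\tag{3.17}$$

*Step 3: the iterates follow the curves.* Inequality (3.3) holds with $\varepsilon_n=0$ and $c_0\ge\frac14$. Taking $(v,w)=(0,0)$ shows that $\|x_{n+1}\|\le\|s_n\|\le\|x_n\|\le1$.

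Fix $j$. For $n_{j-1}\le n\le n_j$, put $v_n=\xi_j(\sigma_n^j)$. For $n_{j-1}\le n<n_j$, put $\eta_n=\eta(\sigma^j_{n+1})$, and let $w\in Bv_{n+1}$ be the vector (3.16) at $\sigma=\sigma^j_{n+1}$. Since $\|\xi_j''\|\le1$,

$$v_{n+1}-v_n+\lambda_nw=z_n-\lambda_n\eta_n\bar b_j,\qquad\text{where }\|z_n\|\le\tfrac12\omega_j^2\lambda_n^2+\lambda_n\|R_j\|.$$

Apply (3.3) at $(v_{n+1},w)$, and use

$$2\lambda_n\langle w,s_n-t_n\rangle-c_0\|s_n-t_n\|^2\le4\lambda_n^2\|w\|^2,$$

$$\|s_n-v_{n+1}\|^2\le\|s_n-v_n\|^2-2\langle v_{n+1}-v_n,s_n-v_{n+1}\rangle.$$

With $\|s_n-v_{n+1}\|\le2$ and (3.17), this gives

$$\|x_{n+1}-v_{n+1}\|^2\le\|s_n-v_n\|^2+2\lambda_n\eta_n\langle\bar b_j,s_n\rangle+4\|z_n\|+4\lambda_n^2\|w\|^2.$$

Here $G=A^*A$ and $\gamma_n\|A\|^2\le\frac12$, so $\|As_n\|\le\|Ax_n\|$. Using (3.17), we bound the terms as follows:

$$\begin{aligned}\|s_n-v_n\|^2&\le\|x_n-v_n\|^2-\tfrac12\gamma_n\|Ax_n\|^2+\gamma_n\mu_j,\\2\lambda_n\eta_n\langle\bar b_j,s_n\rangle&\le\tfrac12\gamma_n\|Ax_n\|^2+2D_j\lambda_n\eta_n^2/\beta_n,\\4\lambda_n^2\|w\|^2&\le12\omega_j^2\lambda_n^2+6D_j\lambda_n\eta_n^2/\beta_n+6\lambda_n\|R_j\|.\end{aligned}$$

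The last line also uses $\gamma_n\le1$ and $\lambda_n\|R_j\|\le\frac12$. Adding these bounds, we obtain

$$\|x_{n+1}-v_{n+1}\|^2\le\|x_n-v_n\|^2+14\omega_j^2\lambda_n^2+\frac{8D_j\lambda_n\eta_n^2}{\beta_n}+10\lambda_n\|R_j\|+\gamma_n\mu_j.\tag{3.18}$$

At the end of stage $j$, we replace $v_{n_j}$ by $a_j$, which is the starting point of the next curve. These unit vectors are at distance at most $\omega_j$. So the squared distance to $x_{n_j}$ increases by at most $2\omega_j\le2\delta_j$. Moreover, by (3.14),

$$\sum_j\|R_j\|\sum_{n=n_{j-1}}^{n_j-1}\lambda_n\le\sum_i\omega_i\sum_{n<n_{i-1}}\lambda_n\le\sum_i\delta_i.$$

We start at $x_1=v_1$. By (3.13), (3.14) and (3.18), the total increase of the squared distance over all stages is at most $35\sum_j\delta_j=\frac1{16}$. Therefore $\|x_n-v_n\|\le\frac14$ throughout every stage, and $\|x_{n_j}-a_j\|\le\frac14$.

Since $a_j\perp e$, we have $\langle x_{n_j},e\rangle\le\frac14$. Each stage also contains an index $m_j$ with $|\sigma^j_{m_j}|\le\omega_j$. Since $|\eta'|\le1$,

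$$\langle x_{m_j},e\rangle\ge\frac{\sqrt3}2-\omega_j-\frac14>\frac12.$$

Hence $\{x_n\}$ does not converge weakly. □

Theorems 3.1 and 3.4 combine to give exact criteria.

**Theorem 3.5** *Let $\{\gamma_n\}$ and $\{\lambda_n\}$ be bounded positive sequences.*

(i) *The pair is admissible in finite dimensions if and only if (3.2) holds.*

(ii) *Suppose that $\beta_n$ is eventually monotone and that $(\beta_{n+1}^2-\beta_n^2)/\lambda_n^2$ has a limit in $[-\infty,+\infty]$. Then the pair is admissible if and only if*

$$\sum_n\gamma_n=\infty,\qquad\sum_n\lambda_n^2=\infty,\qquad\gamma_n^2=O\Big(\lambda_n^2\sum_{i=1}^n\lambda_i^2\Big).$$

(iii) *For $\gamma,\lambda>0$ and $p,q\ge0$, the pair $\gamma_n=\gamma n^{-p}$, $\lambda_n=\lambda n^{-q}$ is admissible if and only if $p\le1$, $q\le\frac12$ and $4q\le1+2p$.*

*Proof* Part (i) follows from Theorems 3.1(a) and 3.4.

(ii) Condition (3.2) is necessary, so assume that it holds. The third condition says that $\beta_n^2=O(\tau_n)$. If $\beta_n$ is bounded, this is automatic, and Theorem 3.1(c) applies.

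Otherwise $\beta_n$ eventually increases to infinity, and the limit in the statement lies in $[0,\infty]$. If it is finite, then $\beta_n^2=O(\tau_n)$ and Theorem 3.1(d) applies. If it is infinite, the Stolz–Cesàro theorem gives $\beta_n^2/\tau_n\to\infty$. Then (3.12) fails, and the pair is not admissible.

(iii) Condition (3.2) means $p\le1$ and $q\le\frac12$. Assume these inequalities. If $q\le p$, then $4q\le1+2p$ and Theorem 3.1(c) applies. If $q>p$, then $(\beta_{n+1}^2-\beta_n^2)/\lambda_n^2$ is asymptotic to a positive multiple of $n^{4q-2p-1}$. Its limit is finite exactly when $4q\le1+2p$, and the proof of (ii) applies. □

**Remark 3.6** Let $g:H_2\to H_2$ be $\alpha$-ism and $0<\mu<2\alpha$. Then $T=P_Q(I-\mu g)$ is nonexpansive, with $\operatorname{Fix}(T)=\operatorname{VI}(Q,g)$. So Theorem 3.1 also extends [5, Theorem 3.3] for SVIP (1.4). The criteria of Theorem 3.5 remain exact in that setting, because the mappings $T=0$ and $T=I$ used in Theorem 3.4 correspond to $g=0$ with $Q=\{0\}$ and $Q=H_2$.

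## 4 Application

Vanishing steps make it possible to run (1.6) without Lipschitz continuity and without knowing $\|A\|$. For a uniformly continuous mapping $f$ on $C$, put

$$\varpi_f(r)=\sup\{\|f(x)-f(y)\|:x,y\in C,\ \|x-y\|\le r\}.$$

**Theorem 4.1** *Let $C,A,T$ be as in Theorem 3.1. Let $f:C\to H_1$ be monotone and uniformly continuous, and assume that $\Gamma\ne\emptyset$. Suppose that $0<\gamma_n=\lambda_n\to0$ and*

$$\sum_n\lambda_n^2=\infty,\qquad\sum_n\lambda_n^2\varpi_f(\lambda_n)^2<\infty.$$

*Then the sequence (1.6) converges weakly to $z=\lim_nP_\Gamma x_n\in\Gamma$.*

*Such steps exist for every such $f$. The choice $\gamma_n=\lambda_n=n^{-1/2}$ is valid whenever*

$$\int_0^1\varpi_f(r)^2\,\frac{dr}r<\infty,\tag{4.1}$$

*and in particular whenever $f$ is Hölder continuous, with any constant and any exponent in $(0,1]$.*

*Proof* Subdividing the segment $[x,y]$ gives

$$\|f(x)-f(y)\|\le\big(1+\|x-y\|/\lambda_n\big)\varpi_f(\lambda_n).$$

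Thus (3.1) holds for large $n$ with $\theta=\frac12$ and $\varepsilon_n=2\lambda_n^2\varpi_f(\lambda_n)^2$. Since $\beta_n=1$ and $\sum\gamma_n=\infty$, Theorem 3.1(c) applies.

For existence, choose $l_j\downarrow0$ with $l_j\le1$ and $\varpi_f(l_j)\le2^{-j}$, and use the step $l_j$ exactly $\lceil l_j^{-2}\rceil$ times. The assertion about $n^{-1/2}$ follows from the integral test. □

The product space formulation of [4] now gives a method for (1.4) in which neither mapping has to be inverse strongly monotone or Lipschitz.

**Theorem 4.2** *Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. Let $f:C\to H_1$ and $g:Q\to H_2$ be monotone, uniformly continuous mappings whose moduli satisfy (4.1). Suppose that SVIP (1.4) has a solution. For $x_1\in C$, $\bar x_1\in Q$ and $\lambda_n=n^{-1/2}$, define*

$$\begin{cases}y_n=P_C\big(x_n-\lambda_nA^*(Ax_n-\bar x_n)\big),&\bar y_n=P_Q\big(\bar x_n+\lambda_n(Ax_n-\bar x_n)\big),\\t_n=P_C(y_n-\lambda_nf(y_n)),&\bar t_n=P_Q(\bar y_n-\lambda_ng(\bar y_n)),\\x_{n+1}=P_C(y_n-\lambda_nf(t_n)),&\bar x_{n+1}=P_Q(\bar y_n-\lambda_ng(\bar t_n)).\end{cases}$$

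*Then $x_n\rightharpoonup z$ and $\bar x_n\rightharpoonup Az$ for some solution $z$ of (1.4).*

*Proof* We may assume that $H_2\ne\{0\}$; otherwise apply Theorem 4.1 with $H_2=H_1$ and $A=T=I$. The scheme is (1.6) on $C\times Q$ for the monotone mapping $(f,g)$, the nonzero linear operator $(x,\bar x)\mapsto Ax-\bar x$, and $T=0$. The modulus of $(f,g)$ is at most $\varpi_f+\varpi_g$. The solution set consists of the pairs $(z,Az)$ with $z$ solving (1.4). Theorem 4.1 applies. □

Taking $f$ and $g$ to be Hölder continuous gradients of convex functions gives the same conclusion for solvable split minimization problems.

The threshold (1.7) is not peculiar to the extragradient step. It also governs the resolvent method studied in [21, 26] for split null point problems.

**Theorem 4.3** *Let $B$ be maximal monotone on $H_1$, let $A,T$ be as in Theorem 3.1, and suppose that $\Gamma=B^{-1}0\cap A^{-1}\operatorname{Fix}(T)\ne\emptyset$. For $x_1\in H_1$ and bounded positive steps, define*

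$$x_{n+1}=(I+\lambda_nB)^{-1}\big(x_n-\gamma_nA^*(I-T)Ax_n\big).\tag{4.2}$$

*If $\limsup\gamma_n<1/\|A\|^2$, (3.2) holds, and one of (a)–(d) holds, then $x_n\rightharpoonup z=\lim_nP_\Gamma x_n$.*

*Moreover, Theorem 3.5 remains true when admissibility means weak convergence of (4.2) to a point of $\Gamma$ for all such data with $\|A\|^2\sup\gamma_n<1$.*

*Proof* Put $t_n=x_{n+1}$ and $w_n=(s_n-t_n)/\lambda_n\in Bt_n$. For $(v,w)\in\operatorname{gra}B$,

$$\|s_n-v\|^2=\|x_{n+1}-v\|^2+\|s_n-t_n\|^2+2\lambda_n\langle w_n,t_n-v\rangle.$$

By monotonicity, (3.3) and (3.4) hold with $c_0=1$ and $\varepsilon_n=0$. Steps 2–6 of the proof of Theorem 3.1 apply unchanged.

For necessity, use the examples of Theorem 3.4 with $B=f+N_C$. The scalar example is the same. For the rotation, $\|x_{n+1}\|^2=\|x_n\|^2/(1+k^2\lambda_n^2)$, which again forces $\sum\lambda_n^2=\infty$. The infinite-dimensional construction uses the iteration only through (3.3). □

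## 5 Conclusion

We have studied the algorithm of Tian and Jiang without positive lower bounds on its steps. Compared with Theorem 1.1, our results give the following.

(i) The lower bounds are replaced by (3.2) together with any one of (a)–(d). Both steps may tend to zero.

(ii) For Lipschitz $f$, these conditions are exact in finite dimensions for arbitrary bounded steps. In Hilbert spaces they are exact for the regular steps of Theorem 3.5(ii). For power laws, the exact range is (1.7).

(iii) Lipschitz continuity is weakened to (3.1). Every uniformly continuous monotone mapping admits suitable predetermined steps, and the single choice $n^{-1/2}$ serves all Hölder classes.

For irregular ratios $\gamma_n/\lambda_n$ in infinite dimensions, a gap remains between the sufficient conditions of Theorem 3.1 and the necessary conditions of Theorem 3.4. We also make no claim about rates, norm convergence in infinite dimensions, or nonmonotone mappings.

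## References

1. Korpelevich, GM: An extragradient method for finding saddle points and for other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
2. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
3. Byrne, C: A unified treatment of some iterative algorithms in signal processing and image reconstruction. Inverse Probl. **20**, 103–120 (2004)
4. Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301–323 (2012)
5. Tian, M, Jiang, B-N: Weak convergence theorem for a class of split variational inequality problems and applications in a Hilbert space. J. Inequal. Appl. **2017**, 123 (2017)
6. Nadezhkina, N, Takahashi, W: Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings. J. Optim. Theory Appl. **128**, 191–201 (2006)
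7. Tian, M, Jiang, B-N: Viscosity approximation methods for a class of generalized split feasibility problems with variational inequalities in Hilbert space. Numer. Funct. Anal. Optim. **40**, 902–923 (2019)
8. Izuchukwu, C, Mebawondu, AA, Mewomo, OT: A new method for solving split variational inequality problems without co-coerciveness. J. Fixed Point Theory Appl. **22**, 98 (2020)
9. Owolabi, AO-E, Alakoya, TO, Mewomo, OT: A self-adaptive inertial extragradient method for a class of split pseudomonotone variational inequality problems. Open Math. **21**, 20220571 (2023)
10. Peter, DO, Mebawondu, AA, Ugwunnadi, GC, Pillay, P, Narain, OK: Solving quasimonotone split variational inequality problem and fixed point problem in Hilbert spaces. Nonlinear Funct. Anal. Appl. **28**, 205–235 (2023)
11. Brézis, H, Lions, P-L: Produits infinis de résolvantes. Isr. J. Math. **29**, 329–345 (1978)
12. Gorbunov, E, Loizou, N, Gidel, G: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. arXiv:2110.04261 (2021)
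13. Cai, Y, Oikonomou, A, Zheng, W: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022)
14. Shen, L, Kılınç-Karzan, F: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662 (2026)
15. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. Preprint, arXiv:2612.09454 (2026)
16. Attouch, H, Czarnecki, M-O: Asymptotic behavior of coupled dynamical systems with multiscale aspects. J. Differ. Equ. **248**, 1315–1344 (2010)
17. Boţ, RI, Csetnek, ER: Forward-backward and Tseng's type penalty schemes for monotone inclusion problems. Set-Valued Var. Anal. **22**, 313–331 (2014)
18. Kobayashi, Y: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Jpn. **27**, 640–665 (1975)
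19. Peypouquet, J, Sorin, S: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113–1163 (2010)
20. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
21. Takahashi, W, Xu, HK, Yao, JC: Iterative methods for generalized split feasibility problems in Hilbert spaces. Set-Valued Var. Anal. **23**, 205–221 (2015)
22. Rockafellar, RT: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75–88 (1970)
23. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
24. Combettes, PL: Quasi-Fejérian analysis of some optimization algorithms. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 115–152. Elsevier, Amsterdam (2001)
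25. Solodov, MV, Svaiter, BF: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
26. Byrne, C, Censor, Y, Gibali, A, Reich, S: The split common null point problem. J. Nonlinear Convex Anal. **13**, 759–775 (2012)
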